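# Exact formation control for labeled agents that count whole turns: continuous-time and sampled-data-based cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kinematic agents in a plane that must form a prescribed pattern around a target. They use only measurements in their own frames, over a fixed directed graph with a spanning tree. In the limit-cycle controller of Wang, Li, Xia, Sun and Xie, neighbors affect only the speed of an agent, monotonically, through continuously tracked angular errors. The sum of these errors around a cycle is conserved, and we show that this defeats that controller already on a directed triangle. We ask whether a controller of the same kind can make the conserved error invisible by driving it into whole turns. It can, if the agents carry distinct labels. We construct a Lipschitz, time-invariant, monotone speed rule under which the formation is reached exponentially from every initial state with no agent on the target, without communication. One version uses a bound on the labels and has a polynomial time bound on strongly connected graphs. Another uses no global information, but has very long transients. When the target velocity is constant between samples, a sampled-data version converges under a sampling condition independent of the network, and for suitable parameters it is exact after finitely many samples.

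## I. Introduction

Robots that escort or surround a target often have no common reference direction. Each can still measure the angle, seen from the target, between itself and a neighbor. Wang, Li, Xia, Sun and Xie [1] proposed a simple controller for this situation. Every agent follows its own limit-cycle field and adjusts only its speed, using angles tracked continuously through whole turns.

One difficulty is that angles live on a circle, where continuous memoryless feedback cannot be globally stabilizing [2]. Reshaped couplings give almost global convergence on undirected graphs of known size [3], [4]. On directed graphs one can use randomization, communicated auxiliary variables, or pulses [3], [5]. Hybrid couplings give global convergence on trees [6]. Recent planar formation controllers work on a tree and exchange scalars along its edges [7], [8], and the controller of [8] also counts turns.

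A second difficulty appears when turns are counted on a graph with cycles. The tracked errors then have a conserved sum around each cycle, so in general they cannot all tend to zero. Theorem 1 of [1] overlooks this. The closest earlier work on monotone couplings [9], [10] accepts the obstruction: the state space is partitioned by winding, and each region has its own limiting pattern.

The formation, however, only requires each error to tend to a whole number of turns. Our question is whether a continuous monotone speed rule, chosen without knowing the graph, can always achieve this.

We make three contributions.

1. We identify features that such a rule must have. In particular, it needs distinct agents and a coupling that is flat over a full turn.
2. For agents with distinct labels, we construct such a rule for all fixed graphs with a directed spanning tree. To our knowledge, no earlier deterministic Lipschitz law without communication converges from all initial angles on this class of graphs.
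3. We give a sampled-data version and analyze its exact motion between samples.

The construction uses min-max functions and eigenvectors of monotone, additively homogeneous maps, in the spirit of [11], [12]. Breaking symmetry by labels is a classical idea in distributed computing [13].

Section II states the problem and the obstructions. Sections III and IV treat the continuous-time and sampled-data cases. Section V gives examples, and Section VI concludes.

*Notation:* $\operatorname{med}$ is the median of three numbers, $\mathbf 1$ is the all-ones vector, and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. For a set, $|\cdot|$ is its cardinality.

## II. Problem formulation and preliminaries

### A. Problem formulation

The agents are indexed by a set $\mathcal V$ of $N\ge2$ distinct positive integers, their *labels*. Agent $i$ obeys $\dot{\mathbf p}_i=\mathbf u_i\in\mathbb R^2$, and the target obeys $\dot{\mathbf p}_0=\mathbf v_0$. Let $(\rho_i,\alpha_i)$ be polar coordinates of $\mathbf p_i-\mathbf p_0$, with $\alpha_i$ continuous and $\rho_i(0)>0$. The local frame of agent $i$, indicated by a superscript $i$, has its first axis pointing away from the target.

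The sensing graph $\mathbb G=(\mathcal V,\mathcal E)$ is fixed and has no self-loops. An edge $(j,i)$ means that $j$ belongs to the neighbor set $\mathcal N_i$. A *root* is a node from which all nodes can be reached. We assume that $\mathbb G$ has a root, or equivalently a directed spanning tree.

As in [1], an *admissible formation* consists of radii $R_i>0$ and spacings $d_{ij}\in[0,2\pi)$ with $d_{ij}\equiv d_j-d_i \pmod{2\pi}$ for some numbers $d_i$. Agent $i$ measures $\rho_i$, $\mathbf v_0^i$ and the angles $\hat\alpha_{ij}\equiv\alpha_j-\alpha_i\pmod{2\pi}$, $j\in\mathcal N_i$. Again as in [1], $\hat\alpha_{ij}(0)\in[0,2\pi)$ and $\hat\alpha_{ij}(t)$ is continuous. We measure errors in turns:
$$e_{ij}=\frac{\hat\alpha_{ij}-d_{ij}}{2\pi},\qquad e_i=(e_{ij})_{j\in\mathcal N_i},\qquad b_{ij}=e_{ij}(0).$$
With $\xi_i=(\alpha_i(0)-d_i)/2\pi$, we have
$$|b_{ij}|<1,\qquad b_{ij}\equiv\xi_j-\xi_i\pmod 1. \tag{1}$$

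We keep the controller structure of [1],
$$\mathbf u_i^i=\lambda\rho_i f_i(e_i)\begin{bmatrix}\gamma(R_i^2-\rho_i^2)\\ \mu\end{bmatrix}+\mathbf v_0^i, \tag{2}$$
where $\lambda,\gamma>0$ and $\mu\ne0$. It gives
$$\dot\rho_i=\lambda\gamma f_i\,\rho_i(R_i^2-\rho_i^2),\qquad \dot\alpha_i=\lambda\mu f_i. \tag{3}$$
The choice in [1] is $f_i=c+\mu\sum_j a_{ij}\tanh(2\pi e_{ij})$ with $a_{ij}>0$.

**Definition 1 (Speed rule).** A *speed rule* on a pool of labels assigns to each label $i$ and each number $n\ge0$ of neighbors a symmetric Lipschitz function $f_i$ on $\mathbb R^n$, bounded between positive constants. The rule is *monotone* if $\mu f_i$ is nondecreasing in every argument.

**Definition 2 (Whole-turn formation problem).** Find a speed rule with the following property. For every rooted graph on labels from the pool, every admissible formation and every initial state with all $\rho_i(0)>0$, we have $\rho_i\to R_i$, and $e(t)$ tends to an integer vector that is a Lyapunov stable equilibrium with respect to perturbations of the angles.

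An integer error vector means that the angular pattern is exactly the prescribed one.

### B. Preliminaries

We use two standard results.

**Lemma 1 ([14]).** The Laplacian of a rooted digraph with positive edge weights has zero as an algebraically simple eigenvalue.

**Lemma 2 (Poincaré–Miranda, see [15]).** Let $P:\prod_{i=1}^n[-z_i,z_i]\to\mathbb R^n$ be continuous. If $P_i\le0$ on the face $x_i=z_i$ and $P_i\ge0$ on the face $x_i=-z_i$, for every $i$, then $P$ has a zero.

The next result constrains the design. For an agent with one neighbor, write $g_i(s)=\lambda\mu f_i(s)/2\pi$. For an agent with none, write $g_i^0$ for the corresponding constant.

**Proposition 1.**

i) Consider a directed triangle and any admissible formation. Suppose that the three $g_i$ are nondecreasing and that none is constant on an interval of length one. Then, for one of the two cyclic orders of the agents around the target, no initial state in that order converges to the formation.

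Suppose next that a speed rule on at least three labels solves the problem. Then:

ii) $g_i\neq g_j$ whenever $i\ne j$.

iii) No $g_i$ has period one.

iv) If the rule is monotone, there is a graph on which $e=0$ is not an equilibrium.

*Proof.* i) The sum of the three angles $\hat\alpha_{ij}$ is conserved, and equals $2\pi$ or $4\pi$ according to the initial order. Suppose that one solution from each order converges to the formation. Their limits $u,u'\in\mathbb Z^3$, indexed by the sensing agent, satisfy $\sum u_i'=\sum u_i+1$. Limits are equilibria, so $g_i(u_i)=v$ and $g_i(u_i')=v'$ do not depend on $i$. Some index $p$ has $u_p'\ge u_p+1$, which gives $v'\ge v$. Another index $l$ has $u_l'\le u_l$, which gives $v'\le v$. Thus $g_p$ is constant on $[u_p,u_p+1]$, a contradiction.

ii) Let two agents $i,j$ sense each other, with zero desired spacing, and start on opposite rays. If $g_i=g_j$, then $e_{ij}=e_{ji}=1/2$ forever.

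iii) Let $i$ sense an agent $j$ that has no neighbors, with zero desired spacing. Then $\dot e=g_j^0-g_i(e)$, and the right side cannot vanish in $(0,1)$. If it had period one, it would have a single sign off the integers, and no integer would be stable.

iv) Suppose that $e=0$ is always an equilibrium. On a triangle with zero spacings, apply the argument of i) to $u=0$ and a limit $u'$ with sum one. Some $g_p$ is then constant on $[0,1]$. In the graph of iii) with $i=p$, we get $g_j^0=g_p(0)=g_p(1/2)$. So $e=1/2$ is an equilibrium, a contradiction. ∎

Parts ii) and iii) are versions of the familiar obstructions in [13] and [2]. Part i) shows that Theorem 1 of [1] fails on an open set of initial states, for every choice of weights on the triangle. Its proof uses an identity between angles that holds only modulo $2\pi$.

## III. Control law in local frame

### A. Controller design

Give each label $i$ three pieces of data:

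- an integer *preferred value* $\omega_i$, different for different labels;
- a set of *marks* $D_i\subset\mathbb Z$, unbounded above and below;
- a width $\eta_i>0$, with $\sum_i\eta_i\le1/5$ over the pool.

Define
$$q_i(z)=|D_i\cap[0,z)|-|D_i\cap[z,0)|,\qquad C_i(e_i,s)=\sum_{j\in\mathcal N_i}q_i(e_{ij}-s).$$
The function $q_i$ is a left-continuous staircase that rises by one at each mark. If $\mathcal N_i\neq\emptyset$, then $C_i$ is nonincreasing and right-continuous in $s$, and runs from $+\infty$ to $-\infty$. We can therefore set
$$L_i(e_i)=\min\{s:C_i(e_i,s)\le0\},\qquad U_i(e_i)=\min\{s:C_i(e_i,s)\le-1\},$$
so that $L_i\le U_i$. Let
$$F_i=\operatorname{med}(L_i,\omega_i,U_i),$$
with $F_i=\omega_i$ if $\mathcal N_i=\emptyset$. The speed rule is
$$f_i=c+\mu\,\varphi(F_i),\qquad \varphi(s)=\sum_{l\in\text{pool}}\operatorname{med}(-\eta_l,\ s-\omega_l,\ \eta_l), \tag{4}$$
where $c>|\mu|/5$. The fixed function $\varphi$ is nondecreasing and 1-Lipschitz, satisfies $|\varphi|\le1/5$, and has slope one on each interval $[\omega_l-\eta_l,\omega_l+\eta_l]$.

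We use two choices of the data.

**Design A (labels at most $K$).** With $Q=K(K+1)$, take
$$\omega_i=i,\qquad D_i=Q\mathbb Z,\qquad \eta_i=\frac1{5K}.$$
Then $q_i(z)=\lceil z/Q\rceil$.

**Design B (all positive labels).** Take
$$\omega_i=(2i-1)!,\qquad D_i=\{\pm(2^i(2l+1))!:\ l\ge\kappa_i\},\qquad \eta_i=\frac{2^{-i}}5.$$
The integers $\kappa_i\ge1$ are fixed recursively in the proof of Lemma 5. They depend on neither the graph nor its size.

To see the idea, consider Design A with one neighbor, where $F_i=\operatorname{med}(e_{ij},i,e_{ij}+Q)$. The agent behaves as if tied to its neighbor by a rope. It keeps its preferred value while the rope is slack. When the rope is taut, $F_i$ and $e_{ij}$ differ by an integer. If all agents adopt the preferred value of one of them, every taut rope therefore holds a whole number of turns. The marks are chosen so that taut ropes cannot form a directed cycle.

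**Lemma 3.** Let $S$ be $L_i$ or $U_i$.

a) $S$ is nondecreasing and $S(e+s\mathbf 1)=S(e)+s$. Hence $S$ is 1-Lipschitz in the maximum norm.

b) $e_j-S(e)\in D_i$ for at least one $j$.

c) Let $e$ be an integer vector, and let $\delta$ be the indicator vector of $\{j:e_j-S(e)\notin D_i\}$. Then $S(e\pm\delta)=S(e)$.

*Proof.* Part a) follows from the definition. Part b) holds because $C_i(e,\cdot)$ jumps at $S(e)$.

In c), $S(e)$ is an integer by b). So $e_j-S(e)$ is at distance at least one from $D_i$ whenever $\delta_j=1$. For $|\tau|<1$, the nonincreasing functions $C_i(e+\tau\delta,\cdot)$ and $C_i(e,\cdot)$ thus agree near $S(e)$, which gives $S(e+\tau\delta)=S(e)$. Let $\tau\to\pm1$. ∎

In particular, (4) is a monotone speed rule.

### B. Closed-loop dynamics of the $N$-agent system

By (3), $w_i=R_i^2/\rho_i^2-1$ satisfies $\dot w_i=-2\lambda\gamma R_i^2f_iw_i$. Since $f_i\ge c-|\mu|/5>0$, the radius $\rho_i$ tends monotonically and exponentially to $R_i$. The angles are therefore defined for all time.

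Put $\nu=\lambda\mu^2/2\pi$ and $x_i=(\alpha_i(t)-\alpha_i(0)-\lambda\mu ct)/2\pi$. Then
$$e_{ij}=b_{ij}+x_j-x_i,\qquad \dot x_i=\nu\varphi(F_i(x)),\qquad x(0)=0, \tag{5}$$
where we now regard $F_i$ as a function of $x$.

We call $x^*$ a *locked state* with value $\Omega$ if $F_i(x^*)=\Omega$ for all $i$, and we write $e^*$ for its error vector. An edge $(j,i)$ is *taut* if $e_{ij}^*-\Omega\in D_i$.

### C. Analysis of convergence

We first solve the locking equations when some agents are held fixed.

**Lemma 4.** Suppose that every node can be reached from $\mathcal P\subset\mathcal V$. Fix $\Omega\in\mathbb R$ and values $x_j$, $j\in\mathcal P$, with $|x_j|\le X$. Then the other coordinates can be chosen so that $F_i(x)=\Omega$ and $|x_i|\le X+Z$ for all $i\notin\mathcal P$. The constant $Z$ depends only on $\Omega$, $N$ and the marks of the agents outside $\mathcal P$.

*Proof.* For $A\ge0$, choose $\psi(A)\ge0$ so large that, for all $i\notin\mathcal P$,
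$$q_i(-\psi(A)-\Omega)+N|q_i(A-\Omega)|\le-1,$$
$$q_i(\psi(A)-\Omega)-N|q_i(-A-\Omega)|\ge1.$$
If all entries of $e_i$ are at most $A$ and one is at most $-\psi(A)$, then $F_i\le U_i\le\Omega$. If all are at least $-A$ and one is at least $\psi(A)$, then $F_i\ge L_i>\Omega$.

Set $A_N=0$, $A_{k-1}=A_k+1+\psi(A_k+1)$ and $Z=A_0$. For a node $i$ at distance $k$ from $\mathcal P$, put $z_i=X+A_0-A_k$. Consider the box $|x_i|\le z_i$, $i\notin\mathcal P$.

On the face $x_i=z_i$, (1) shows that all entries of $e_i$ are at most $A_k+1$. A neighbor at distance $k-1$ gives an entry at most $1+A_k-A_{k-1}=-\psi(A_k+1)$. Hence $F_i\le\Omega$ on this face, and similarly $F_i\ge\Omega$ on the opposite face. Apply Lemma 2. ∎

To state a time bound, fix a root and consider the random walk that moves from $i$ to a uniformly chosen element of $\mathcal N_i$. Let $H$ be the largest expected time to hit that root.

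**Lemma 5.** In both designs there is a locked state with no directed cycle of taut edges and with $\operatorname{osc}(x^*)\le\Delta$, where $\Delta$ depends only on the design and the labeled graph. In Design A one can take $\Delta=2QH$. If the largest label in $\mathcal V$ is a root, one can take $\Delta=K^2$ in Design A.

*Proof.* **Design A.** Let $\bar e_i$ and $\bar b_i$ denote averages over $\mathcal N_i$. From $z/Q\le q_i(z)<z/Q+1$, we obtain
$$\bar e_i\le L_i\le F_i\le U_i\le\bar e_i+Q. \tag{6}$$
Let $\mathcal L$ be the Laplacian with weights $1/|\mathcal N_i|$, so that $\bar e_i=\bar b_i-(\mathcal Lx)_i$. By (6), the continuous map $B(x)=F(x)+\mathcal Lx$ is bounded.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. By Lemma 1, $\Pi\mathcal L$ is invertible on $\mathbf 1^\perp$. Brouwer's theorem gives a fixed point $x^*$ of $(\Pi\mathcal L)^{-1}\Pi B$. It satisfies $\Pi F(x^*)=0$, so it is locked.

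Since $-Q<b_{ij}-i<0$, we have $C_i(b_i,i)=0$, and hence $F_i(0)=i$. At an index maximizing $x^*$, monotonicity gives $\Omega\le F_i(0)\le K$. At a minimizing index it gives $\Omega\ge1$. Around a directed cycle of length $n\le K$, we therefore have
$$\sum(e_{ij}^*-\Omega)=\sum b_{ij}-n\Omega\in(-Q,0).$$
This sum is not a multiple of $Q$, so the cycle is not taut.

By (6) and $1\le\Omega\le K$, we have $|(\mathcal Lx^*)_i|=|\bar b_i-\bar e_i^*|\le Q$. Summing the expected increments of $x^*$ along the random walk shows that each $x_i^*$ is within $QH$ of the value at the chosen root.

Suppose now that the largest label $r$ is a root. Give edge $(j,i)$ the length $r-b_{ij}\in(0,K+1)$, and let $-x_i^*$ be the distance from $r$ to $i$. Then $\operatorname{osc}(x^*)\le K^2-1$ and
$$-Q<e_{ij}^*-r\le0,$$
with equality on the right for some $j$ whenever $i\ne r$. Thus $L_i\le r<U_i$ for every agent with neighbors, and $L_i=r>\omega_i$ for $i\ne r$. So $x^*$ is locked with value $r$, and the same cycle argument applies.

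**Design B.** We first choose the $\kappa_r$. Suppose that $D_1,\dots,D_{r-1}$ are fixed. Apply Lemma 4 with $\mathcal P=\{r\}$ and $\Omega=\omega_r$ to the graphs rooted at $r$ whose labels lie in $\{1,\dots,r\}$. Let $Z_r$ be the largest of the finitely many constants obtained. It does not depend on $D_r$. Choose $\kappa_r$ so that every mark of $r$ exceeds $Z_r+\omega_r+1$ in modulus.

Now take any rooted graph. Its roots induce a strongly connected subgraph with no incoming edges. Let $r$ be the largest root, and set $\Omega=\omega_r$ and $x_r^*=0$. Lemma 4, applied to this subgraph, gives $F_i=\Omega$ at the other roots, with $|x_i^*|\le Z_r$. By the choice of $\kappa_r$, we have $q_r(e_{rj}^*-\omega_r)=0$ for all $j\in\mathcal N_r$, so $F_r=\Omega$ as well. A second application of Lemma 4, with all roots held fixed, extends $x^*$ to a locked state. Its bound does not depend on $b$.

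A taut cycle through $n$ agents would give
$$\Big|n\Omega+\sum t_i\Big|=\Big|\sum b_{ij}\Big|<n,$$
with one mark $t_i\in D_i$ for each agent on the cycle. The numbers $\Omega$ and $|t_i|$ are factorials of pairwise distinct integers. Let $k!$ be the largest. Some label on the cycle is at least $n$, so $k\ge3\cdot2^n\ge3n$. Consequently
$$\Big|n\Omega+\sum t_i\Big|\ge k!-2n(k-1)!\ge n,$$
a contradiction. ∎

Fix a locked state given by Lemma 5. Let $\mathcal T_i$ be the set of $j$ for which $(j,i)$ is taut, and put $G_i(y)=F_i(x^*+y)-\Omega$.

**Lemma 6.** Exactly one agent $r$ has $\mathcal T_r=\emptyset$. It satisfies $\omega_r=\Omega$, and $e^*$ is an integer vector. Set $\mathcal T_r'=\{r\}$ and $\mathcal T_i'=\mathcal T_i$ for $i\ne r$. For every $y$, with $m=\min_j y_j$ and $M=\max_j y_j$, we have
$$\min\Big(\min_{j\in\mathcal T_i'}y_j,\ m+1\Big)\le y_i+G_i(y)\le\max\Big(\max_{j\in\mathcal T_i'}y_j,\ M-1\Big). \tag{7}$$

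*Proof.* If $\omega_i\ne\Omega$, then $\Omega$ equals $L_i(e_i^*)$ or $U_i(e_i^*)$, so $\mathcal T_i\neq\emptyset$ by Lemma 3b). The taut graph is acyclic, so it has a source $r$, and necessarily $\omega_r=\Omega$. The preferred values are distinct, so this source is unique. Every node is therefore reachable from $r$ along taut edges.

On taut edges, $e_{ij}^*\in\Omega+D_i\subset\mathbb Z$. By (1), $\xi_i+x_i^*$ is then constant modulo one. Hence $e^*_{ij}$ is an integer on every edge.

We prove the upper bound in (7); the lower bound is symmetric. Let $z$ denote the upper bound, and note that $z-y_i\ge-1$. The errors at $x^*+y$ are $e_{ij}=e^*_{ij}+y_j-y_i$.

For $i\ne r$, take $S=L_i$ if $\omega_i<\Omega$, and $S=U_i$ otherwise. Then $S(e_i^*)=\Omega$. Since $|\omega_i-\Omega|\ge1$, we have everywhere
$$\min(S,\Omega+1)\le F_i\le\max(S,\Omega-1).$$
Let $\delta$ be the indicator of $\mathcal N_i\setminus\mathcal T_i$. The definition of $z$ gives $e_i\le e_i^*+\delta+(z-y_i)\mathbf 1$. By Lemma 3a) and c), $S(e_i)\le\Omega+z-y_i$. Thus $G_i\le z-y_i$.

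If $r$ has no neighbors, then $G_r=0$. Otherwise, Lemma 3b) and $\mathcal T_r=\emptyset$ show that $L_r(e_r^*)$ and $U_r(e_r^*)$ are integers different from $\Omega$. Hence $L_r(e_r^*)\le\Omega-1$ and $U_r(e_r^*)\ge\Omega+1$. Using $F_r\le\max(\Omega,L_r)$ and Lemma 3a), we get $G_r\le\max(0,M-1-y_r)$. ∎

We can now prove the main result. Let $\bar\eta=\min(1/N,\min_{i\in\mathcal V}\eta_i)$.

**Theorem 1.** Suppose that $\mathbb G$ has a directed spanning tree and that the labels are distinct, and at most $K$ in Design A. Let $c>|\mu|/5$. In either design, the monotone rule (4) solves the whole-turn formation problem. More precisely, for every admissible formation and every initial state with all $\rho_i(0)>0$, the radii converge exponentially, and there is an integer vector $e^*$ such that
$$|e_{ij}(t)-e_{ij}^*|\le4\cdot2^{-\nu(t-t_0)/(2N)}\qquad\text{for } t\ge t_0=\frac{\Delta}{\nu\bar\eta}. \tag{8}$$
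The time $t_0$ does not depend on the initial state. In Design A on a strongly connected graph, one can take $t_0=5K^3/\nu$.

*Proof.* The radii were treated in Section III-B. Put
$$y=x-x^*-\nu\varphi(\Omega)t\,\mathbf 1,\qquad \chi(s)=\varphi(\Omega+s)-\varphi(\Omega).$$
Then $\dot y_i=\nu\chi(G_i(y))$ and $e_{ij}-e_{ij}^*=y_j-y_i$. The function $\chi$ is nondecreasing and 1-Lipschitz, and $\chi(s)=s$ for $|s|\le\bar\eta$.

Let $\sigma_i\le N-1$ be the length of a longest taut path from $r$ to $i$. Then $\sigma_r=0$, and $\sigma_j\le\sigma_i-1$ for $j\in\mathcal T_i$. For $0\le\eta\le\bar\eta$, define
$$M_\eta=\max_i(y_i-\eta\sigma_i),\qquad m_\eta=\min_i(y_i+\eta\sigma_i),\qquad V_\eta=M_\eta-m_\eta.$$
We have $m_\eta\le y_r\le M_\eta$. Also, $V_\eta=0$ exactly when $|y_i-y_r|\le\eta\sigma_i$ for all $i$.

Since $N\eta\le1$, we have $M-1\le M_\eta-\eta$. Thus (7) gives
$$y_i+G_i\le M_\eta+\eta\sigma_i-\eta\quad(i\ne r),\qquad y_r+G_r\le\max(y_r,M_\eta-\eta), \tag{9}$$
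together with the symmetric lower bounds involving $m_\eta$.

At an index attaining $M_\eta$, it follows that $G_i\le-\eta$ if $i\ne r$, and $G_i\le0$ if $i=r$. At an index attaining $m_\eta$, we get $G_i\ge\eta$ and $G_i\ge0$, respectively. If $V_\eta>0$, agent $r$ cannot attain both extrema. For almost every $t$, the derivative of each extremum equals $\dot y_i$ for any index attaining it. Therefore $V_\eta$ is nonincreasing, and
$$\dot V_\eta\le-\nu\eta\quad\text{almost everywhere on }\{V_\eta>0\}. \tag{10}$$

The case $\eta=0$ shows that $\operatorname{osc}(y)$ is nonincreasing, which proves stability. Since $V_{\bar\eta}(0)\le\Delta$, we have $V_{\bar\eta}=0$ from time $t_0$ on. Whenever $V_\eta=0$, we have $V_{\eta/2}\le N\eta$, so by (10) $V_{\eta/2}$ vanishes within a further time $2N/\nu$. Hence
$$\operatorname{osc}(y(t))\le2N\bar\eta\,2^{-k}\le2^{1-k}\qquad\text{for }t\ge t_0+2Nk/\nu,$$
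which gives (8). The last claim follows from $\Delta=K^2$ and $\bar\eta=1/(5K)$. ∎

The proof also gives a disturbance margin. Suppose that each $\dot x_i$ is perturbed by at most $\nu w$, with $w<\bar\eta/2$. Then (10) becomes $\dot V_\eta\le-\nu(\eta-2w)$. Letting $\eta$ decrease to $2w$ gives $\limsup_{t\to\infty}|e_{ij}-e_{ij}^*|\le4Nw$, from all initial angles.

Stability here refers to the positions together with the turn counts. Agents started in formation with $e=0$ leave it before returning to it. By Proposition 1 iv), no monotone solution avoids this on all graphs.

## IV. Sampled-data based control law in local frame

### A. Sampled-data-based control law

Let the agents sample synchronously with period $h$ and hold their planar velocities constant between samples. A held tangential velocity leaves the circle and causes a radial bias; see [16] for this effect in single-agent circumnavigation. We therefore command a chord. At time $kh$, set
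$$\theta=h\nu,\qquad \beta_i=h\lambda\mu f_i,\qquad \rho_i^+=(1-\theta)\rho_i+\theta R_i,$$
with $f_i$ given by (4). The agent then holds the velocity whose coordinates in its frame at time $kh$ are
$$\mathbf u_i^i=\frac1h\begin{bmatrix}\rho_i^+\cos\beta_i-\rho_i\\ \rho_i^+\sin\beta_i\end{bmatrix}+\mathbf v_0^i. \tag{11}$$

### B. Analysis of convergence

**Theorem 2.** Under the assumptions of Theorem 1, suppose that $\mathbf v_0$ is constant on each sampling interval and that
$$h\lambda\mu^2\le2\pi,\qquad h\lambda|\mu|\,(c+|\mu|/5)<\pi. \tag{12}$$
Then, under (11), the sampled configuration converges exponentially to the formation from every initial state with all $\rho_i(0)>0$. If also $h\lambda\mu^2=2\pi$, the formation is exact at all samples after a finite number of steps, bounded independently of the initial state.

For $c=|\mu|/4$, the first condition in (12) implies the second.

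*Proof.* By (12), $0<\theta\le1$ and $|\beta_i|<\pi$. Relative to the target, agent $i$ travels along a segment that misses the target. Its radius becomes $\rho_i^+$, and its angle changes by exactly $\beta_i$. Moreover $|\beta_j-\beta_i|\le4\pi/5$, so the turn counts can be recovered from the samples.

The radial error is multiplied by $1-\theta$ at each step. The angular dynamics are exactly
$$y_i^+=y_i+\theta\chi(G_i(y)).$$
For each $a$, the map $s\mapsto s+\theta\chi(a-s)$ is nondecreasing. Let $i\ne r$ and $z=M_\eta+\eta\sigma_i\ge y_i$. By (9),
$$y_i^+\le y_i+\theta\chi(z-\eta-y_i)\le z+\theta\chi(-\eta)=z-\theta\eta.$$
The value $y_r^+$ lies between $y_r$ and $y_r+G_r$, so $y_r^+\le\max(y_r,M_\eta-\eta)$. Together with the symmetric bounds, this yields
$$M_\eta^+\le\max(y_r,M_\eta-\theta\eta),\qquad m_\eta^+\ge\min(y_r,m_\eta+\theta\eta).$$
Since $m_\eta\le y_r\le M_\eta$, we obtain
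$$V_\eta^+\le\max(0,V_\eta-\theta\eta).$$
As in Theorem 1, $V_{\bar\eta}$ vanishes after $\lceil\Delta/(\theta\bar\eta)\rceil$ steps. The bound on $\operatorname{osc}(y)$ then halves every $\lceil2N/\theta\rceil$ steps.

Now let $\theta=1$. The radii are exact after one step. After a bounded number of steps, $\operatorname{osc}(y)\le\bar\eta$ holds permanently. Then (7) gives $|G_i|\le\bar\eta$, so
$$y_i^+=y_i+G_i\in\Big[\min_{j\in\mathcal T_i'}y_j,\ \max_{j\in\mathcal T_i'}y_j\Big].$$
Thus $y_r$ stays constant. By induction on $\sigma_i$, we have $y_i=y_r$ after $\sigma_i$ further steps and at all later ones. ∎

## V. Examples

The following limits can be checked by hand. Both examples use Design A with $K=3$ and $Q=12$.

*A mirrored triangle.* Let agent 1 sense 2, agent 2 sense 3, and agent 3 sense 1, with all desired spacings $2\pi/3$. Start from the mirror image of the formation, so that
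$$(e_{12},e_{23},e_{31})=(1/3,\ 1/3,\ 1/3).$$
Under the controller of [1] with unit weights, the mirror image persists forever. Under (4), the errors tend to $(3,3,-5)$, where $F_1=F_2=F_3=3$. Their sum is still one, but the triangle now has the required orientation.

*A slow root.* Let agent 1 have no neighbors, let agents 2 and 3 sense each other, and let agent 2 also sense 1. Take $b=0$. The simpler rule $F_i=\max(i,\max_je_{ij})$ would let agents 2 and 3 run away from the root. Under (4), the errors tend to
$$(e_{21},e_{23},e_{32})=(-23,\ 11,\ -11),$$
where $U_2=U_3=1=\omega_1$. The taut edges are $(1,2)$ and $(2,3)$.

## VI. Conclusions

Counting turns creates conserved quantities that defeat every strictly increasing coupling on a directed triangle. For agents with distinct labels, a Lipschitz monotone speed rule can store these quantities as whole turns. This yields the exact formation on every fixed rooted digraph, from all initial angles, in continuous time and with sampled data.

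The method has costs. Agents may lap one another many times, and the constants of Design B make it an existence result rather than a practical design. The final angular velocity is $\lambda\mu c+\lambda\mu^2\varphi(\omega_r)$, so it depends on which agent leads. Collisions between agents are not excluded. We do not know the smallest number of laps that a monotone solution needs.
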